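\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\la{\langle}
\def\ra{\rangle}
\def\Var{\operatorname{Var}}
\def\rs{{\textstyle\sum_l^{*}}\,}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cV{\mathcal{V}}
\def\cN{\mathcal{N}}
\def\Proof{\noindent\textbf{Proof}\newline}

\title{\bf Breakdown of the order parameter constraints in neural networks with non-Gaussian patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\small
\noindent{\bf Abstract.} For the Hopfield network with Gaussian patterns, Barra and Guerra deduced Ghirlanda-Guerra constraints on the product of two overlaps from the self-averaging of the internal energy. We ask how far this extends, at positive load, to i.i.d.\ symmetric sub-Gaussian patterns.

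For every such law we compute the error in each constraint. The quadratic constraints hold uniformly for $1\le\beta\le\beta_0$ if and only if the probability of retrieval vanishes uniformly there. When the network retrieves, as the binary one does at small load, they are violated by a fixed amount on an interval of $\beta$ of length at least $N^{-1/2-o(1)}$.

We then show that self-averaging of the energy does not imply the constraints. We construct a small smooth perturbation of the Gaussian law, a positive load and a sequence of sizes for which the energy self-averages and the linear constraint holds, uniformly on an interval of temperatures. Both quadratic constraints nevertheless fail on size-dependent subintervals.
}

\section{Introduction}

The free energy of the Hopfield network at high storage, first studied by Amit, Gutfreund and Sompolinsky (AGS) \cite{ags}, has recently been brought under rigorous control. A formula for Gaussian patterns was announced in \cite{ccm}. For binary patterns the limit was shown to exist in \cite{bd} and was identified in \cite{ali}. These works leave open which constraints the overlaps obey when the patterns are not Gaussian.

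For Gaussian patterns the question was treated by Barra and Guerra \cite{bg}. They write the network as a bipartite spin glass, with an overlap $q_{ab}$ for the neurons and an overlap $p_{ab}$ for auxiliary Gaussian spins. The energy is a function of $p_{11}$, which self-averages for almost every $\beta$. They obtain a linear constraint of Aizenman-Contucci type \cite{ac} and two quadratic constraints of Ghirlanda-Guerra type \cite{gg} for the product $q_{ab}p_{ab}$, as well as an identity containing the noise explicitly.

For spin glasses with bounded spins this line of argument is robust. The constraints hold wherever the limiting pressure is differentiable \cite{pan}, and they extend to non-Gaussian disorder \cite{auc,ytc}. We show that the neural network behaves differently. For i.i.d.\ symmetric sub-Gaussian patterns at positive load we prove the following.

First, the error in the quadratic constraints is governed by a combination of the energy and a second variable, which is positive exactly when a pattern is retrieved (Theorem \ref{defect}).

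Second, no network that retrieves can obey the quadratic constraints uniformly in $\beta$. They fail on a window of length at least $N^{-1/2-o(1)}$, so their error cannot decay faster than this even after integration over $\beta$ (Theorem \ref{lower}). For binary patterns, every $\beta>1$ is exceptional at some load, either for self-averaging or for the quadratic constraints (Corollary \ref{binary}).

Third, the failure need not come from a latent heat. We construct a pattern law for which a pure state and a mixture of two patterns exchange stability with equal energies and different overlaps. Along a sequence of sizes the limiting pressure is continuously differentiable on an interval, and there the energy self-averages and the linear constraint holds uniformly. The quadratic constraints still fail (Theorem \ref{example}). In all these results the failure is established at single temperatures or on windows that may shrink with $N$.

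Several ingredients come from earlier work. Keeping finitely many patterns and making the others Gaussian is the method of \cite{bd,ali}. The discontinuous onset of retrieval belongs to the AGS picture, and coexistence at that point is conjectured in \cite{ali}; we prove the auxiliary statements of this kind that we need. We use the second moment method for spiked matrices \cite{pwbm} and local convexity near retrieval states as in \cite{bov}. The exponent $1/2$ is the one suggested by the finite-size bound of \cite{ccfs}.

Section 2 defines the model and the constraints. Section 3 collects estimates on the Gaussian spins. Section 4 computes the errors and proves the lower bound. Section 5 contains the counterexample, and Section 6 a summary.

\section{Definition of the model}

The patterns are the columns of an $N\times k$ matrix $\xi$ with rows $\xi_i$. Its entries are i.i.d.\ with an \emph{admissible} law: symmetric, of unit variance and sub-Gaussian. We set $\alpha=k/N$. For $\sigma\in\{\pm1\}^N$ and $z\in\mathbb{R}^k$, the Boltzmann state $\omega$ has weight
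\be
\exp\Big(\sqrt{\beta/N}\;\sigma\cdot\xi z-|z|^2/2\Big).
\ee
Its marginal on the neurons has the Hopfield weight $e^{\beta N|m|^2/2}$, where $m=\xi^T\sigma/N$ collects the Mattis magnetizations. We write $\Omega$ for the replicated state and $\la\cdot\ra=\E\Omega(\cdot)$. Probabilities and variances refer to $\la\cdot\ra$, and ``w.h.p.'' means with probability tending to one. Upper indices label replicas. The overlaps are
\[
q_{ab}=\sigma^a\cdot\sigma^b/N,\qquad p_{ab}=z^a\cdot z^b/k,\qquad Q_{ab}=q_{ab}p_{ab}.
\]
The results of \cite{bg} that concern us say that, for Gaussian patterns and almost every $\beta$, the following four errors vanish in the thermodynamic limit:
\begin{align*}
\cN&=(1-\beta)\la p_{11}\ra+\beta\la Q_{12}\ra-1 &&\text{(noise identity)},\\
\cV&=\Var p_{11} &&\text{(self-averaging)},\\
\cL&=\la Q_{12}^2\ra-4\la Q_{12}Q_{23}\ra+3\la Q_{12}Q_{34}\ra &&\text{(linear constraint)},\\
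\cG&=2\la Q_{12}Q_{23}\ra-\la Q_{12}^2\ra-\la Q_{12}\ra^2 &&\text{(quadratic constraint)}.
\end{align*}
The error in the second quadratic constraint is
\[
3\la Q_{12}Q_{34}\ra-\la Q_{12}^2\ra-2\la Q_{12}\ra^2=\cL+2\cG .
\]

In Sections 3 and 4 the pair $(\alpha,\beta)$ ranges over a compact subset of $(0,\infty)^2$. Constants $c,C$ and error terms are uniform on it, and $N$ is large. The symbol $r_N$ denotes a quantity of the form $N^{-1/2+o(1)}$.

It is convenient to use $h=\sqrt{\beta/N}\,z$, whose prior is $\gamma=\mathcal{N}(0,\beta/N)^{\otimes k}$. Then
\be\label{hm}
p_{ab}=\frac{h^a\cdot h^b}{\alpha\beta},\qquad h=\beta m+\zeta,
\ee
where $\zeta$ has law $\gamma$ and is independent of $(\xi,\sigma)$. The operator norm satisfies $\|\xi\|\le C\sqrt N$ outside an event of exponentially small probability. Hence the same is true of $|h|\le K$, for a suitable constant $K$. From now on $\omega$ is conditioned on this ball, which changes our averages by exponentially small amounts. For $E\subset\mathbb{R}^k$ put
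\[
Z(E)=\int_{E\cap\{|h|\le K\}}\prod_i\cosh(\xi_i\cdot h)\,\gamma(dh),\qquad A(E)=\frac1N\E\ln Z(E).
\]
Up to the constant $\ln2$, the pressure is $A=A(\mathbb{R}^k)$. We write $A^G$ when the patterns are Gaussian.

Finally let
\be
B=\xi^T\xi/N-I,\qquad y=Bh .
\ee
For any prescribed $C_0$ there is an event $\mathcal{E}$, whose complement has probability smaller than any power of $N$, on which
\[
\|\xi\|\le C\sqrt N,\qquad \max|\xi_{i\mu}|\le\ln N,\qquad \max_\mu\frac1N\sum_ie^{C_0|\xi_{i\mu}|}\le C,
\]
and all entries of $B$, $B^2-\alpha I$ and $B^3-\alpha^2I$ are $O(r_N)$. The last assertion follows by contour integration from the Marchenko-Pastur law in the form of \cite{bekyy}: on a large fixed circle, with such a probability, each entry of the resolvent of $\xi^T\xi/N$ is within $r_N$ of its Marchenko-Pastur value. On $\mathcal{E}$ the norms of $m$ and $y$ are bounded. The complement of $\mathcal{E}$ is negligible in all the averages below.

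\section{Properties of the Gaussian spins}

In place of Wick's theorem we use the following consequence of Taylor's formula. If $x$ is centered with unit variance, then
\be\label{ibp}
\big|\E[xF(x)-F'(x)]\big|\le\E\Big[(|x|+|x|^3)\sup_{|t|\le|x|}|F''(t)|\Big].
\ee
In the next lemma different columns may have different laws. Part (ii) is a version of the replacement estimates of \cite{bd,ali}.

\begin{lemma}\label{basic}
Let $E$ be a deterministic subset of the ball, of positive measure.

(i) $\P(|N^{-1}\ln Z(E)-A(E)|>t)\le2e^{-cN\min(t,t^2)}$. Unit variance is not needed here.

(ii) Replacing the columns in a set $J$ by standard Gaussian ones changes $A(E)$ by at most $C\sup_{h\in E}\sum_{\mu\in J}|h_\mu|^3$.
\end{lemma}
\Proof
Inserting row $i$ increases $\ln Z(E)$ by a quantity $Y_i\ge0$, and the average of $e^{Y_i}$ over that row is at most $e^{CK^2}$. The martingale differences associated with the rows thus have bounded conditional exponential moments, and Bernstein's inequality gives (i). The argument works for any prior on the ball.

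For (ii), interpolate through $\sqrt t\,\xi_{i\mu}+\sqrt{1-t}\,g_{i\mu}$, $\mu\in J$, and apply (\ref{ibp}) to $\omega(\sigma_ih_\mu)$. The main terms cancel against those given by Gaussian integration by parts. Changing $\xi_{i\mu}$ to a value of smaller modulus multiplies the density of $\omega$ by at most $e^{C|\xi_{i\mu}|}$. The derivative in $t$ is therefore bounded by $CN^{-1}\sum_{i,\mu\in J}\E[e^{C|\xi_{i\mu}|}\omega(|h_\mu|^3)]$. Sum over $i$ first, on $\mathcal{E}$. $\Box$

\medskip
By (i), a set with $A(E)\le A-\delta$ has exponentially small probability. Also, the pressure of a union of polynomially many sets is the largest of their pressures, up to $o(1)$.

\begin{proposition}\label{gap}
There is $s_0>0$ such that, for every $\delta>0$, the probability that $\delta\le|h_\mu|\le s_0$ for some $\mu$ is exponentially small. The restriction $|h_\mu|\le s_0$ can be dropped if $\beta\le1$, or if the patterns are binary and $\alpha=1$.
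\end{proposition}
\Proof
By symmetry it suffices to bound the pressure of the slabs $E_s=\{s\le h_1\le s+1/N\}$. Fix $\epsilon>0$ and $L=\lceil K^2/\epsilon^2\rceil$. At most $L$ coordinates exceed $\epsilon$ in modulus. Hence $E_s$ is covered by polynomially many permuted copies of $E_s\cap\{|h_\mu|\le\epsilon\ \forall\mu>L+1\}$.

Let $A_\lambda$ be the pressure of the hybrid network in which columns $2,\dots,L+1$ are kept, column $1$ is Gaussian of variance $1+\lambda$, and the others are standard Gaussian. Lemma \ref{basic} gives
\be\label{g1}
A(E_s)\le A_0(E_s)+Cs^3+C\epsilon+o(1).
\ee
For $\lambda=0$, the coordinates of $h$ attached to Gaussian columns have a rotation invariant law. W.h.p.\ they are all smaller than $\epsilon$. Imposing this restriction and replacing the columns back, we get
\be\label{g2}
A_0\le A+C\epsilon+o(1),\qquad\text{and likewise}\qquad A^G\le A+o(1).
\ee

We claim that $A_\lambda=A_0+o(1)$ if $\lambda^2/\alpha$ stays bounded away from $1$ from below. Add $\sqrt\lambda\,xv^T$ to the standard Gaussian block. Here $v$ is uniform on the unit sphere of $\mathbb{R}^{k-L}$, and $x$ is standard Gaussian in $\mathbb{R}^N$, conditioned on $|x|^2\le N'=N+N^{2/3}$. With $(x',v')$ an independent copy, the likelihood ratio has second moment
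\[
\E e^{\lambda(x\cdot x')(v\cdot v')}\le2\,\E e^{\lambda^2N'(v\cdot v')^2/2}\le2\Big(1-\frac{\lambda^2N'}{k-L}\Big)^{-1/2}.
\]
This is bounded, so $N^{-1}\ln Z$ still concentrates at $A_0$. Since $Z$ is invariant under rotations of the block, we may take $v=e_1$. The matrix is then within $o(1)$ in total variation of the one defining $A_\lambda$. This proves the claim.

The substitution $h_1\mapsto h_1\sqrt{(1+\lambda')/(1+\lambda)}$ now gives, for $0\le\lambda'<\lambda$,
\be\label{g3}
A_{\lambda'}(E_s)\le A_0-\frac{s^2}{2\beta}\,\frac{\lambda-\lambda'}{1+\lambda}+o(1).
\ee
Take $\lambda'=0$ and let $\epsilon\to0$. Then $A(E_s)\le A-cs^2+Cs^3+o(1)$, which proves the first assertion.

For binary patterns, write $\operatorname{sign}g=\sqrt{\pi/2}\,\E[g\,|\operatorname{sign}g]$. By Jensen's inequality in column $1$, the sum $A_0(E_s)+Cs^3$ in (\ref{g1}) can be replaced by $A_{\lambda'}(E_s)$ with $\lambda'=\pi/2-1<1$. At $\alpha=1$, (\ref{g3}) then applies to every $s$.

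Finally, for $|t|\le1$ the even part of $x\mapsto\ln(\cosh x+t\sinh x)$ is at most $\ln\cosh x$. Removing column $1$ entry by entry gives
\[
A(E_s)\le A+\E\ln\cosh(s\xi_{11})-s^2/2\beta+o(1).
\]
For $\beta\le1$ and $s\ge\delta$ this is below $A$ by a constant. $\Box$

\medskip
Let $\hat h$ be obtained from $h$ by setting to zero the coordinates of modulus larger than $\epsilon_N$, and let $\check h=h-\hat h$. If $\epsilon_N\to0$ slowly enough, then w.h.p.\ the nonzero coordinates of $\check h$ exceed $s_0$ in modulus, and their number is bounded. Define the \emph{retrieval indicator}
\be
R=\mathbf{1}\{\max_\mu|m_\mu|>s_0/(2\beta_{\max})\},
\ee
where $\beta_{\max}$ is the largest $\beta$ considered. By (\ref{hm}), w.h.p.\ $R=1$ exactly when $\check h\ne0$. In particular $\la R\ra\to0$ if and only if $\max_\mu|m_\mu|\to0$ in probability.

In the absence of retrieval the energy is that of the Gaussian network. Uniqueness of the value $\bar T$ below is stated in \cite{ccm}. The concavity argument that we use appears, for Ising spins, in \cite{ea}.

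\begin{proposition}\label{bulk}
There is a deterministic $\bar T(\beta)$, Lipschitz in $\beta$ uniformly in $N$, such that $\P(R=0,\ \big||h|^2-\bar T\big|>\delta)\to0$ for every $\delta>0$.
\end{proposition}
\Proof
Take Gaussian patterns. Let $\Xi$ be the pressure of the model with weight $e^{sX}$, where $X=\sigma\cdot\xi v$ and $v$ is uniform on the unit sphere. In this model
\[
\partial_s\Xi=s\la1-q_{12}\,v^1\cdot v^2\ra,\qquad \partial_s^2\Xi=\la(X^1-X^2)^2\ra/2N .
\]
Given the two replicas, $\xi$ has a log-concave density with respect to the standard Gaussian law. By the Brascamp-Lieb inequality \cite{bl}, the conditional variance of $X^1-X^2$ is at most $2N(1-q_{12}\,v^1\cdot v^2)$. Its conditional mean is zero, because a change of signs of the rows and a reflection of $\mathbb{R}^k$ exchange the replicas. Thus $\partial_s^2\Xi\le\partial_s\Xi/s$, which says that $\Xi$ is concave in $T=s^2$.

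The function $\Xi+\frac\alpha2\ln T-T/2\beta$ is then uniformly strictly concave on $(0,K^2]$. Its maximizer $\bar T$ is Lipschitz in $\beta$. On $\mathcal{E}$ the random spherical pressure is Lipschitz in $s$, and it concentrates. Laplace's method in the radius gives
\[
A^G\big(\big||h|^2-\bar T\big|>\delta\big)\le A^G-c\delta^2+o(1).
\]
Return to the original patterns and intersect this set with $\{\|h\|_\infty\le\epsilon\}$. By Lemma \ref{basic} and (\ref{g2}), its pressure is at most $A-c\delta^2+C\epsilon+o(1)$. Choose $\epsilon$ small, and recall that $R=0$ implies $\|h\|_\infty\le\epsilon$ w.h.p. $\Box$

\section{Constraints}

Integration by parts fails along a retrieved pattern. We recover the missing term by integrating by parts in the other patterns, through the vector $y$.

Fix $n$ and write $\rs F^l=F^1+\dots+F^n-nF^{n+1}$. For a fixed $\delta>0$, call an index $\mu$ \emph{active} if $|h^a_\mu|+|y^a_\mu|\ge\delta$ for some $a\le n$. On $\mathcal{E}$ the number of active indices is bounded. A \emph{test family} consists of measurable functions $f_{\mu\nu}$ of $n$ replicas and of $(y^a_\mu,y^a_\nu)_{a\le n}$, with no other dependence on $\xi$. They must be uniformly bounded, together with two derivatives in the variables $y$, and vanish unless $\mu$ and $\nu$ are both active. These conditions matter only for bounded $y$. Families with one index are included by taking $\nu=\mu$.

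We write $X\doteq Y$ if $\sum_{\mu,\nu}\la f_{\mu\nu}(X-Y)\ra=O(r_N)$ for every test family, and $X\simeq Y$ if this sum is $o(1)$.

\begin{lemma}\label{ward}
For every admissible law,
\begin{align}
y^1_\mu-\alpha h^1_\mu&\doteq\beta\rs q_{1l}\,y^l_\mu,\label{wa}\\
0&\doteq\rs h^l_\mu y^l_\nu,\label{wb}\\
0&\doteq\rs(y^l_\mu)^2,\label{wc}\\
\beta y^1_\mu&\simeq\rs h^l_\mu\,(\hat h^1\cdot h^l),\label{wd}\\
|\hat h^1|^2-\alpha\beta&\simeq\beta\rs q_{1l}\,(\hat h^1\cdot h^l).\label{we}
\end{align}
The last relation also holds against a single bounded function of the replicas that does not depend on $\xi$.
\end{lemma}
\Proof
Write $\partial_{i\kappa}$ for the derivative in $\xi_{i\kappa}$. For $u\in\mathbb{R}^N$ and $v\in\mathbb{R}^k$ put
\[
W=\frac1N\Big(u\cdot\xi v-\sum_{i,\kappa}\partial_{i\kappa}(u_iv_\kappa)\Big).
\]
We use five choices. The values of $W$ on $\mathcal{E}$ follow from $\partial_{i\kappa}B_{\mu\nu}=(\delta_{\kappa\mu}\xi_{i\nu}+\delta_{\kappa\nu}\xi_{i\mu})/N$.
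\[
\begin{array}{c|c|c|l}
&u&v&W\\ \hline
(\ref{wa})&\sigma^1&Be_\mu&(Bm^1)_\mu-\alpha m^1_\mu+O(r_N)\\
(\ref{wb})&\xi e_\mu&Be_\nu&(B^2)_{\mu\nu}-\alpha\delta_{\mu\nu}+O(r_N)=O(r_N)\\
(\ref{wc})&\xi Be_\mu&Be_\mu&(B^3)_{\mu\mu}-\alpha(B^2)_{\mu\mu}+O(r_N)=O(r_N)\\
(\ref{wd})&\xi e_\mu&\hat h^1&(B\hat h^1)_\mu\\
(\ref{we})&\sigma^1&\hat h^1&m^1\cdot\hat h^1
\end{array}
\]
In each case $|u|\le C\sqrt N$, $|v|\le C$ and $\|v\|_\infty\le\varepsilon$. Here $\varepsilon=r_N$ in the first three cases and $\varepsilon=\epsilon_N$ in the last two. We claim that
\be\label{gen}
\sum_{\mu,\nu}\Big\la f_{\mu\nu}\Big(W-\rs\frac{u\cdot\sigma^l}{N}\,(v\cdot h^l)\Big)\Big\ra=O(\varepsilon).
\ee

Let $V=f_{\mu\nu}u_iv_\kappa$, and let $F(t)$ be $\Omega(V)$ with $\xi_{i\kappa}$ set to $t$. Then $F'=\Omega(\partial_{i\kappa}V+V\rs\sigma_i^lh^l_\kappa)$. Apply (\ref{ibp}), sum over all indices and divide by $N$. The gradient of $y_\mu$ in $\xi$ has norm $O(N^{-1/2})$, so the terms in which $\partial_{i\kappa}$ acts on $f_{\mu\nu}$ total $O(1/N)$. The other main terms are those in (\ref{gen}).

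For the remainder set $b_\kappa=N^{-1/2}+\mathbf{1}\{\kappa\in\{\mu,\nu\}\}$. On $\mathcal{E}$, for $|t|\le|\xi_{i\kappa}|$ and $j=1,2$,
\[
|\partial_{i\kappa}^jf_{\mu\nu}|\le Cb_\kappa^j,\qquad|\partial_{i\kappa}^jv_\kappa|\le\varepsilon b_\kappa^j,\qquad|\partial_{i\kappa}^ju_i|\le Cb_\kappa^j .
\]
In the third case $\partial_{i\kappa}u_i=B_{\kappa\mu}+(\xi_{i\kappa}\xi_{i\mu}+\delta_{\kappa\mu}|\xi_i|^2)/N$, and the last bound carries a factor $N^{o(1)}$, which we absorb in $r_N$. Setting the entry to $t$ moves $y$ by $o(1)$, and multiplies the replicated density by at most $e^{C|\xi_{i\kappa}|}$. Therefore
\[
|F''(t)|\le C\varepsilon\,e^{C|\xi_{i\kappa}|}\,\Omega\Big(I_{\mu\nu}\,(1+|u_i|)\Big(b_\kappa^2+\sum_{l\le n+2}(h^l_\kappa)^2\Big)\Big).
\]
The right side is evaluated at the original $\xi$, and $I_{\mu\nu}$ indicates that both indices are active at level $\delta/2$. The average over $i$ is bounded by Cauchy-Schwarz on $\mathcal{E}$. The sums over $\kappa$ and over $\mu,\nu$ are then bounded too. This proves (\ref{gen}). For a single test function in the last case, omit $I_{\mu\nu}$ and the sum over $\mu,\nu$.

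It remains to substitute $\beta m=h-\zeta$. Outside a negligible event, $\|\zeta\|_\infty$ and $\|B\zeta\|_\infty$ are $O(r_N)$. Since $\check h$ has bounded support w.h.p., we also have $\|B\check h\|_\infty=o(1)$ and $\zeta\cdot\hat h=|\zeta|^2+o(1)=\alpha\beta+o(1)$ in probability. The five relations follow. $\Box$

\begin{proposition}\label{select}
For every $\delta>0$ there is $c_\delta>0$ such that the following hold with probability $1-O(r_N)$:

(i) $|h^1_\mu y^1_\nu-h^2_\mu y^2_\nu|\le\delta$ and $|(y^1_\mu)^2-(y^2_\mu)^2|\le\delta$ for all $\mu,\nu$;

(ii) $|y^1_\mu|\ge c_\delta$ whenever $|h^1_\mu|\ge\delta$;

(iii) $\min_\pm\|h^1\pm h^2\|_\infty\le\delta$.
\end{proposition}
\Proof
Take $n=1$. Let $\chi$ be smooth and odd, zero on $[-\delta/4,\delta/4]$ and strictly increasing outside it. Put $F^a=h^a_\mu y^a_\nu$ and test (\ref{wb}) against $\chi(F^1)$. Symmetry between the replicas gives
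\[
\sum_{\mu,\nu}\big\la(\chi(F^1)-\chi(F^2))(F^1-F^2)\big\ra=O(r_N).
\]
Each term is nonnegative, and is bounded below if $|F^1-F^2|>\delta$. The same argument with (\ref{wc}) completes (i).

Relation (\ref{wa}) reads $\alpha h^1_\mu\doteq(1-\beta)y^1_\mu+\beta q_{12}y^2_\mu$. Let $\vartheta\ge0$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $f_\mu=\mathbf{1}\{|h^1_\mu|\ge\delta\}\vartheta(y^1_\mu/c_\delta)$ and test against $f_\mu\operatorname{sign}h^1_\mu$. By (i), used with a smaller $\delta$, we may assume $|y^2_\mu|\le3c_\delta$ wherever $f_\mu\neq0$. Hence
\[
\big(\alpha\delta-3(1+2\beta)c_\delta\big)\sum_\mu\la f_\mu\ra\le O(r_N),
\]
and (ii) follows for small $c_\delta$.

If both vectors have sup norm at most $\delta/2$, then (iii) is clear. Otherwise say $|h^1_\mu|>\delta/2$, so that $y^1_\mu$ is bounded away from zero. By (i), the ratio $y^2_\mu/y^1_\mu$ is as close as we wish to a sign $s$. By (i) again, all coordinates of $h^2-sh^1$ are then as small as we wish. $\Box$

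\medskip
We can now compute the errors. If $\|h\|_\infty>s_0$, let $\mu$ be the first index at which $|h_\mu|$ is largest, and put
\be
\Delta=\frac{|\check h|^2}{\beta}\,\frac{h_\mu}{y_\mu}.
\ee
Otherwise put $\Delta=0$. Here and below, $1/y$ is modified to a smooth bounded function for $|y|<c_{s_0}$. By Proposition \ref{select}, w.h.p.\ this has no effect. Set
\be\label{U}
U=\frac{1+(\beta-1)p_{11}+\Delta}{\beta}.
\ee

\begin{theorem}\label{defect}
For every admissible law, w.h.p.\ $cR\le\Delta\le CR$. Moreover, uniformly on compact sets of positive $(\alpha,\beta)$,
\[
\cN=\la\Delta\ra+o(1),\qquad\cG=\Var U+o(1),\qquad\cL=-\tfrac14\la(U^1-U^2)^2\ra+o(1).
\]
In particular the noise identity holds if and only if $\la R\ra\to0$. Also $\cL+2\cG\ge\frac32\cG-o(1)$, so the second quadratic constraint fails whenever the first does.
\end{theorem}
\Proof
By Proposition \ref{select}(ii), w.h.p.\ $cR\le|\Delta|\le CR$. To find the sign, fix $\delta<s_0c_{s_0}$. Let $\vartheta$ be smooth, zero on $[-\delta,\infty)$ and positive elsewhere, and put $\vartheta^a_\mu=\vartheta(h^a_\mu y^a_\mu)$. Test (\ref{wd}), with $n=1$, against $h^1_\mu\vartheta^1_\mu$. On the right side, up to $o(1)$, we may replace $\hat h^1\cdot h^2$ by $\hat h^1\cdot\hat h^2$. By Proposition \ref{select}(i) we may also replace $\vartheta^1_\mu$ by $(\vartheta^1_\mu+\vartheta^2_\mu)/2$. This gives
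\[
\beta\sum_\mu\la h^1_\mu y^1_\mu\vartheta^1_\mu\ra=\frac14\sum_\mu\big\la(\vartheta^1_\mu+\vartheta^2_\mu)\,|h^1_\mu\hat h^1-h^2_\mu\hat h^2|^2\big\ra+o(1).
\]
The left side is at most $-\beta\delta\sum_\mu\la\vartheta^1_\mu\ra$, so this last sum tends to zero. Hence $\Delta\ge0$ w.h.p.

Let $f$ be $1$, $Q_{ab}$ or $U^a$, with $a,b\le n$. When $\|h^1\|_\infty>s_0$, let $\mu$ be the index selected for $h^1$. Proposition \ref{select} gives, in probability,
\[
\check h^1\cdot h^l=|\check h^1|^2\,y^l_\mu/y^1_\mu+o(1).
\]
Test (\ref{wa}) against $f|\check h^1|^2/y^1_\mu$ at the selected index. This is a test family, because the selection does not involve $\xi$. We obtain
\[
\beta\big\la f\rs q_{1l}\,(\check h^1\cdot h^l)\big\ra=\big\la f\,(|\check h^1|^2-\alpha\beta\Delta^1)\big\ra+o(1).
\]
Adding (\ref{we}) and dividing by $\alpha\beta$, we get $\beta\la f\rs Q_{1l}\ra=\la f(p_{11}-1-\Delta^1)\ra+o(1)$. Since $Q_{11}=p_{11}$, this says
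\be\label{ggU}
\la fU^1\ra=n\la fQ_{1,n+1}\ra-\sum_{l=2}^n\la fQ_{1l}\ra+o(1).
\ee
For $n=1$ and $f=1$ it gives $\la U\ra=\la Q_{12}\ra+o(1)$, which is the formula for $\cN$. The other choices give, up to $o(1)$,
\begin{align*}
\la U^1U^1\ra&=\la U^1Q_{12}\ra=2\la Q_{12}Q_{23}\ra-\la Q_{12}^2\ra,\\
\la U^1Q_{23}\ra&=3\la Q_{12}Q_{34}\ra-2\la Q_{12}Q_{23}\ra,\\
\la U^1U^2\ra&=2\la U^1Q_{23}\ra-\la U^1Q_{12}\ra .
\end{align*}
Thus, up to $o(1)$, $\Var U=\cG$ and $\la U^1U^2\ra-\la U^1U^1\ra=2\cL$. The last assertion follows from $\la(U^1-U^2)^2\ra\le2\Var U$. $\Box$

\begin{theorem}\label{lower}
Fix an admissible law and $\beta_0>1$, and let $k/N$ tend to a positive finite limit.

(i) If $\la R\ra\to0$ uniformly on $[1,\beta_0]$, then $\cN,\cV,\cL,\cG\to0$ uniformly on $[1,\beta_0]$.

(ii) Suppose that $\max_{[1,\beta_0]}\la R\ra\ge\rho>0$ along a sequence of sizes. Along that sequence there are intervals $J_N\subset[1,\beta_0]$, of length at least $N^{-1/2-o(1)}$, on which $\cG\ge c>0$. In particular
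\be\label{rate}
\int_1^{\beta_0}|\cG|\,d\beta\ge N^{-1/2-o(1)}.
\ee
\end{theorem}
\Proof
Part (i) follows from Proposition \ref{bulk} and Theorem \ref{defect}.

For (ii), recall that $\la R\ra\to0$ uniformly on $[1/2,1]$. Let $\beta_+$ be the first $\beta\ge1$ with $\la R\ra=2\rho/3$. Let $\beta_-$ be the last earlier value with $\la R\ra=\rho/3$, and put $J_N=[\beta_-,\beta_+]$. Propositions \ref{gap} and \ref{select}(iii) give $\P(R^1\ne R^2)=O(r_N)$. Differentiating the Hopfield weight,
\be\label{slope}
|\partial_\beta\la R\ra|=\frac N4\big|\la(R^1-R^2)(|m^1|^2-|m^2|^2)\ra\big|+o(1)\le N^{1/2+o(1)}.
\ee
This bounds the length of $J_N$ from below.

We must exclude a cancellation between $p_{11}$ and $\Delta$ in (\ref{U}). Take $\beta\in J_N$, a small $\eta>0$ and $\beta'=\beta-\eta$. Put
\[
E_+=\{|h|^2\ge\bar T(\beta')-\eta\},\qquad E_-=\{|h|^2\le\bar T(\beta')-2\eta\}.
\]
At $\beta'$ we have $\la R\ra\le2/3$, so $E_+$ has probability at least $1/4$ by Proposition \ref{bulk}. Hence $A(E_-)\le A(E_+)+o(1)$ at $\beta'$. Passing to $\beta$ multiplies the prior by a constant times $\exp(N|h|^2(1/\beta'-1/\beta)/2)$. Therefore $A(E_-)\le A(E_+)-c\eta^2+o(1)$ at $\beta$. Since $\eta$ is arbitrary and $\bar T$ is Lipschitz, w.h.p.\ $|h|^2\ge\bar T(\beta)-o(1)$.

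As $\beta\ge1$, there is thus a deterministic $\bar U$ such that, w.h.p., $U=\bar U+o(1)$ if $R=0$ and $U\ge\bar U+c$ if $R=1$. On $J_N$ both events have probability at least $\rho/3$. So $\Var U$ is bounded below, and Theorem \ref{defect} applies. $\Box$

\begin{corollary}\label{binary}
Let the patterns be binary.

(i) If $k/N$ tends to a load in $(0,(\pi-2)^2/8\pi)$, then (\ref{rate}) holds for large $\beta_0$.

(ii) For every fixed $\beta>1$ there is a sequence $k(N)$, with $k/N$ tending to a positive limit, such that $\limsup(\cV+\cG)>0$.
\end{corollary}
\Proof
For these loads and large $\beta_0$, the limit of $A$ exceeds that of $A^G$ \cite[Proposition 1.6]{ali}. Since $A(\|h\|_\infty\le\epsilon)\le A^G+C\epsilon$, we get $\la R\ra\to1$ at $\beta_0$. This proves (i).

For $\beta>1$ and a small load $\alpha_0$, the vector $m$ concentrates near the points $\pm m^*e_\mu$, where $m^*>0$ is the Curie-Weiss magnetization \cite{bov}. So $\la R\ra\to1$ at $\alpha_0$, while $\la R\ra\to0$ at $\alpha=1$ by Proposition \ref{gap}. Let $k\le N$ be the largest number of patterns with $\la R\ra>1/2$, and put $Y=\beta Nm_{k+1}^2/2$. By Jensen's inequality,
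\[
\omega_k(R)\le e^{\omega_{k+1}(Y)}\,\omega_{k+1}(R),
\]
and $\E\,\omega_{k+1}(Y)\le C$ by symmetry among the patterns. With $k+1$ patterns we therefore have $c\le\la R\ra\le1/2$. Then $\Var\Delta\ge c'$, while (\ref{U}) gives $\Var\Delta\le C(\cV+\cG)+o(1)$. Extract a subsequence on which the load converges, and complete it to a full sequence with the same limit. $\Box$

\section{Self-averaging energy without constraints}

Theorem \ref{defect} leaves room for a failure of the constraints when $p_{11}$ does not fluctuate at all. We now show that this happens.

\begin{theorem}\label{example}
There exist an admissible law, a load $\alpha>0$, a compact interval $I\subset(0,\infty)$ and a sequence of sizes $N$, with $k=\lfloor\alpha N\rfloor$, along which:

(i) the pressure converges on $I$ to a continuously differentiable function;

(ii) $\cV\to0$ and $\cL\to0$ uniformly on $I$;

(iii) $\cG\ge c>0$ on intervals $J_N\subset I$ of length at least $N^{-1/2-o(1)}$.

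Up to normalization, the law is that of $g+\epsilon w(g)$. Here $g$ is standard Gaussian, $w$ is smooth, odd and compactly supported, and $\epsilon w$ can be taken arbitrarily small in $C^1$.
\end{theorem}
\Proof
The state depends only on $\sqrt\beta\,\xi$, so we may ignore the normalization of the variance and restore it at the end by rescaling $\beta$. We first build, at zero load, two phases whose pressures cross with third order contact. We then show that a crossing with equal slopes survives at positive load. Write $\phi=\ln\cosh$.

\medskip\noindent\emph{Step 1: a polynomial.} Let
\[
Y(x)=(1-x)^2(1-2x)^2(1-\tfrac67x),\qquad P(x)=x(1-Y(x))=\sum_{j=2}^6P_jx^j .
\]
On the unit sphere of $\ell^2$,
\be\label{model}
\sum_\mu P(v_\mu^2)=1-\sum_\mu v_\mu^2\,Y(v_\mu^2).
\ee
The maxima are $v^{(1)}=e_1$, $v^{(2)}=(e_1+e_2)/\sqrt2$, and their images under signed permutations. Since $Y(0)=1$ and $Y''(1/2)>0$, the Hessian along the sphere is uniformly negative there. At distance at least $\delta$ from these points, (\ref{model}) is at most $1-c(\delta)$. Expanding,
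\begin{align}
P(t)-2P(t/2)&=\tfrac3{28}\,(32t^2-127t^3+189t^4-125t^5+31t^6)\nonumber\\
&=\tfrac3{28}\,t^2(1-t)^3(32-31t).\label{cubic}
\end{align}
For $j=2,\dots,6$ the ratios $\varrho_j=-\phi^{(2j+2)}(0)/\phi^{(2j)}(0)$ are $8$, $17$, $496/17$, $1382/31$ and $43688/691$. The prime $691$ occurs in the last denominator only, so
\be\label{691}
32\varrho_2-127\varrho_3+189\varrho_4-125\varrho_5+31\varrho_6\ne0 .
\ee

\medskip\noindent\emph{Step 2: the law.} Let $x_\mu=g_\mu+\epsilon w(g_\mu)$ be i.i.d., with $w$ odd. For $h\in\ell^2$ put
\[
\Phi(h)=\E\phi(h\cdot x),\qquad\Psi(h)=\E\phi''(h\cdot x),\qquad\psi_j(T)=\E\phi^{(2j)}(\sqrt T g).
\]
All derivatives of $\phi$ are bounded. For bounded $w$ we therefore have, in $C^4$ on bounded sets,
\[
\Phi(h)=\psi_0(|h|^2)+\epsilon\,\E\big[\phi'(h\cdot g)\,h\cdot w(g)\big]+O(\epsilon^2),
\]
and similarly for $\Psi$. By Cauchy-Schwarz the coefficient of $\epsilon$ depends continuously, in $C^4$, on $w$ in Gaussian $L^2$. If $w$ is the Hermite polynomial $\mathrm{He}_{2j-1}$, integration by parts shows that this coefficient is $\psi_j(|h|^2)\sum_\mu h_\mu^{2j}$. The corresponding coefficient for $\Psi$ is $\psi_{j+1}(|h|^2)\sum_\mu h_\mu^{2j}$. Take
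\[
w=\sum_{j=2}^6\frac{a_j}{\tau^j\psi_j(\tau)}\,w_j ,
\]
with $a=(a_j)$ near $(P_j)$. Choose first $\tau>0$ small, then smooth odd compactly supported $w_j$ close to $\mathrm{He}_{2j-1}$ in $L^2$, and then $\epsilon$ small. For $|v|\le2$ this makes the approximations
\begin{align*}
\epsilon^{-1}\big[\Phi(\sqrt\tau v)-\psi_0(\tau|v|^2)\big]&\approx\sum_ja_j\sum_\mu v_\mu^{2j},\\
\epsilon^{-1}\big[\Psi(\sqrt\tau v)-\psi_1(\tau|v|^2)\big]&\approx-\sum_j\varrho_ja_j\sum_\mu v_\mu^{2j}
\end{align*}
as accurate as we wish in $C^4$, jointly in $(a,v)$.

Put $\Phi_j(T)=\Phi(\sqrt T\,v^{(j)})$ and $h^{(j)}=\sqrt\tau\,v^{(j)}$ for $j=1,2$. The Wronskian of $t^2,t^3,t^4$ at $t=1$ is nonzero. By (\ref{cubic}) and the inverse function theorem, a small adjustment of $a_2,a_3,a_4$ makes $\Phi_1-\Phi_2$ vanish at $T=\tau$ to order exactly three. By (\ref{691}),
\be\label{qdiff}
\Psi(h^{(1)})\ne\Psi(h^{(2)}).
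\ee
Define $\beta_*$ by $1/2\beta_*=\Phi_1'(\tau)=\Phi_2'(\tau)$. We call these values of $a$ and $\beta$ the base point.

Let $G(h)=\Phi(h)-|h|^2/2\beta$, and let $O$ be the set of images of $h^{(1)},h^{(2)}$ under signed permutations. At the base point,
\be\label{wells}
G(h)\le G(h^{(1)})-c\operatorname{dist}(h,O)^2\qquad(|h|\le K).
\ee
Indeed, write $h=\sqrt T\,v$ with $|v|=1$. The functions $\psi_0,\Phi_1,\Phi_2$ have negative second derivative, as $T\mapsto\phi(\sqrt T)$ does. If $T/\tau$ is outside a fixed small neighborhood of $1$, use $G=\psi_0(T)-\psi_0'(\tau)T+O(\epsilon)$. Inside that neighborhood, $\Phi$ as a function of $v$ is, after shifting and rescaling, $C^2$-close to (\ref{model}). The points $v^{(j)}$ remain critical by symmetry. Hence $\Phi(h)\le\max_j\Phi_j(T)-c\operatorname{dist}(\sqrt\tau v,O)^2$, and (\ref{wells}) follows.

Call \emph{wells} the balls of a small radius $\rho$ around the points of $O$. They are of type $1$ or $2$, according to their center. For parameters near the base point, $\nabla^2G\le-c$ on the wells. Outside them, $G$ is below its maximum by a constant.

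\medskip\noindent\emph{Step 3: a stable crossing.} Let $F_j$ be the maximum of $G$ on a well of type $j$. By strict concavity and symmetry, $F_j=\max_T[\Phi_j(T)-T/2\beta]$. Regard $D=\pm(F_1-F_2)$ as a smooth function of $(a_2,a_3,\beta)$. If $T_j$ is the maximizer, then $\partial_\beta F_j=T_j/2\beta^2$ and $\Phi_j'(T_j)=1/2\beta$. So at the base point $D$ vanishes in $\beta$ to order exactly three. We choose the sign to make the third derivative positive.

Up to nonzero factors, the derivatives of $D$ and $D_\beta$ in $(a_2,a_3)$ are those of $(\Phi_1-\Phi_2)(\tau)$ and $(\Phi_1-\Phi_2)'(\tau)$. They form an invertible matrix, since $t^2,t^3$ have nonzero Wronskian. Choose affine coordinates $(\theta_1,\theta_2)$, centered at the base point, in which this matrix is the identity.

Near the base point $D_{\theta_1}>0$, and the zero set of $D$ is a graph $\theta_1=-H(\theta_2,\beta)$. We have $H_\beta(0,\beta)\sim c(\beta-\beta_*)^2$ and $H_{\beta\theta_2}>0$. Choose a small box, with $\beta\in I_0$ and $|\theta_2|\le b$, whose range of $\theta_1$ contains the graph in its interior. Taking $b$ small after $I_0$, we arrange that
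\be\label{open}
\min_{I_0}H_\beta(-b,\cdot)<0<\min_{I_0}H_\beta(b,\cdot),\qquad H_\beta>0\ \text{ on }[-b,b]\times\partial I_0 .
\ee

Let $\tilde D$ be any function sufficiently $C^1$-close to $D$ on the box. Its zero set is a graph $\theta_1=-\tilde H$, and $\tilde H$ satisfies (\ref{open}). By continuity, for some $\theta_2$ the minimum of $\tilde H_\beta(\theta_2,\cdot)$ is zero. It is attained at an interior point $\tilde\beta$. Put $\theta_1=-\tilde H(\theta_2,\tilde\beta)$. The function $\tilde H(\theta_2,\cdot)$ is nondecreasing, so its level set through $\tilde\beta$ is a point or an interval, on which its derivative vanishes. For this $\theta$, therefore,
\be\label{cross}
\begin{gathered}
\tilde D\text{ has opposite signs at the ends of }I_0,\\
\tilde D_\beta=0\text{ at every zero of }\tilde D\text{ in }I_0 .
\end{gathered}
\ee

\medskip\noindent\emph{Step 4: positive load.} Take $\xi_{i\mu}=g_{i\mu}+\epsilon w(g_{i\mu})$ and
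\[
G_N(h)=\frac1N\sum_i\phi(\xi_i\cdot h)-\frac{|h|^2}{2\beta}.
\]
Fix $\eta>0$. If $\alpha$ is small, then outside an event of exponentially small probability, for all $|h|\le K$ and all parameters in the box,
\be\label{unif}
|G_N-G|\le\eta,\qquad\Big|\frac1N\sum_i\phi''(\xi_i\cdot h)-\Psi(h)\Big|\le\eta,\qquad\nabla^2G_N\le\nabla^2G+\eta .
\ee
To see this, include in the event that the matrices $g$ and $w_j(g)$ have norm at most $C\sqrt N$. For the Hessian in a unit direction $v$, use
\[
\phi''(\xi_i\cdot h)(\xi_i\cdot v)^2\le\phi''(\xi_i\cdot h)\min\{(\xi_i\cdot v)^2,M\}+((\xi_i\cdot v)^2-M)_+ ,
\]
with $M$ so large that the last term has mean below $\eta/2$. All the resulting averages are Lipschitz in $(h,v,\theta)$, with constants independent of $N$ and of $\alpha\le1$. A net of $e^{C(\eta)k}$ points suffices, and Bernstein's inequality gives failure probability $e^{-c(\eta)N}$ at each point. This proves (\ref{unif}).

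On this event the state restricted to a well is log-concave with curvature at least $cN$. By \cite{bl}, a Lipschitz function of $h$ has variance $O(1/N)$ in it. The first derivatives of $G_N$ in $(\theta,\beta)$ are Lipschitz in $h$, and its second derivatives are bounded. Hence $N^{-1}\ln Z(\text{well})$ has second derivatives in $(\theta,\beta)$ bounded independently of $N$ and $\alpha$.

Along a subsequence, the pressures of the two types of wells therefore converge uniformly to $C^1$ functions $\tilde F_1,\tilde F_2$, whose gradients are Lipschitz uniformly in $\alpha$. A ball of fixed radius $s$ satisfies
\[
\frac1N\ln\Big[\Big(\frac N{2\pi\beta}\Big)^{k/2}\operatorname{vol}(\text{ball})\Big]\to\frac\alpha2\ln\frac{es^2}{\alpha\beta},
\]
which tends to $0$ with $\alpha$. With (\ref{unif}), this shows that $\tilde F_j\to F_j$ uniformly as $\eta$ and $\alpha$ tend to zero. The bound on the gradients upgrades the convergence to $C^1$.

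Fix $\eta$ and $\alpha>0$ small enough for Step 3 to apply to $\tilde D=\pm(\tilde F_1-\tilde F_2)$. Fix $\theta$ as in (\ref{cross}). This determines the pattern law.

\medskip\noindent\emph{Step 5: conclusion.} The complement of the wells has exponentially small probability. There are $O(k^2)$ wells, so by Lemma \ref{basic}(i) the pressure converges uniformly to $\max(\tilde F_1,\tilde F_2)$. By (\ref{cross}) this function is $C^1$. Let $I$ lie in the interior of $I_0$, with $\tilde D$ still of opposite signs at its ends. This gives (i).

Up to a smooth term, $\ln Z$ is the logarithm of the Laplace transform of $N|h|^2/2$ in the variable $1/\beta$. Chernoff's bound and Lemma \ref{basic}(i) then show that $|h|^2$ concentrates at a deterministic value, uniformly on $I$. Thus $\cV\to0$ uniformly.

By Proposition \ref{select}(iii), w.h.p.\ four replicas lie in one well, up to their global signs. Given $h^1$ and $h^2$,
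\[
q_{12}=\frac1N\sum_i\tanh(\xi_i\cdot h^1)\tanh(\xi_i\cdot h^2)+o(1)
\]
in probability. So $Q_{12}$ is asymptotically a Lipschitz function of $(h^1,h^2)$, even in each argument. By the variance bound in the wells, all $Q_{ab}$ with $a\ne b$ are within $o(1)$ of one variable $\bar Q$, determined by $\xi$ and the well. Hence, uniformly on $I$,
\[
\cL=o(1),\qquad\cG=\Var\bar Q+o(1).
\]
This completes (ii).

Since $\tanh^2=1-\phi''$, in a well of type $j$ the number $\alpha\beta\bar Q$ is close to the base value of $\tau(1-\Psi(h^{(j)}))$. The error tends to zero with $\rho$, the size of the box and $\eta$, all chosen after (\ref{qdiff}). The values of $\bar Q$ in the two types are therefore separated by a constant.

Outside an event of exponentially small probability, type $1$ is indicated by $R'=\mathbf{1}\{\max_\mu|m_\mu|>0.85\sqrt\tau/\beta_*\}$. The average $\la R'\ra$ tends to $0$ at one end of $I$ and to $1$ at the other. As in (\ref{slope}), its derivative is at most $N^{1/2+o(1)}$ in modulus. So it lies in $[1/3,2/3]$ on an interval $J_N$ of length at least $N^{-1/2-o(1)}$. There $\Var\bar Q\ge c$, which proves (iii). $\Box$

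\section{Summary}

For symmetric sub-Gaussian patterns at positive load, the errors in the constraints of \cite{bg} are governed by the energy and by one further variable, which detects retrieval. Without retrieval the constraints hold at every temperature. With retrieval the noise identity is false, and the quadratic constraints fail on a window of length at least $N^{-1/2-o(1)}$.

The example of Section 5 shows that the step from self-averaging of the energy to the quadratic constraints can fail, along a sequence of sizes, for laws arbitrarily close to the Gaussian one.

We have not decided whether the quadratic constraints hold for almost every fixed $\beta$ in the retrieval phase of an arbitrary pattern law. Nor have we proved an upper bound matching (\ref{rate}).

\end{document}
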